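# Identification in the limit of balls from incomplete and corrupted systematic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tantini, de la Higuera and Janodet proved that balls for the edit distance are identifiable in the limit from a text containing every word within distance $k$ of the target, and no other word. They left open the case where only some of these words, possibly a majority, are presented. We allow an adversary both to withhold words and to add arbitrary ones. Let $n$ be the length of the centre and $R$ the sum of the radius and the noise level. We show that the proportion of the data that may be corrupted is $(1\pm O(R^2/n))/(R+1)$, with a learner of polynomial update time. This determines the threshold asymptotically whenever $R=o(\sqrt n)$. A majority of the data does not always suffice, although a vanishing proportion suffices for almost all centres. We also show that if $R$ may be any fixed fraction of $n$, however small, an exponentially small proportion of omissions can prevent identification.

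**Keywords:** Identification in the limit, balls of strings, noise, edit distance, sequence reconstruction.

## 1 Introduction

In identification in the limit [1], the learner relies on a strong promise: every word of the target eventually appears, and nothing else does. Systematic noise, introduced by Tantini, de la Higuera and Janodet [2], replaces the target by the set of words within edit distance $k$ of it. Their main identification result is that balls of strings can be learned from such data [2, Theo. 2]. The promise remains strong, since the enlarged set has to be presented exactly. In their conclusion they propose a model where only a part of it appears, ask whether this might be a majority, and leave complexity aside.

Several lines of research bear on this question. Balls have since been studied under polynomial resource bounds [3] and with correction queries [4]. Inaccurate texts are a classical subject in inductive inference [5], and noise and omissions have recently been considered for language generation [6]. To our knowledge, none of these works determines how much of a ball may be missing or wrong.

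The closest combinatorial work concerns Levenshtein's reconstruction problem [7], which asks for the largest intersection of two error balls whose centres have the same length. There are solutions for a single type of error [7, 8] and for some mixtures of errors [9]. Two edit balls of radius one with distinct centres of the same length share at most $\max(q+3,6)$ words over $q$ letters [10]. For insertions and deletions and a fixed radius, the intersection is known to be small when one centre has no long factor of period one or two [11, Lemma 6.1]. A learner, however, knows neither the length of the centre nor the radius, and the centre may be periodic. Two balls can then share most of their words, and the problem is to bound from below the part that they do not share.

We obtain such a bound, with the optimal leading constant, for radii up to $o(\sqrt n)$. It gives an extension of the theorem of [2] to texts with both omissions and outliers, stated in Section 3 and proved in Section 4. In Section 5 we show that the constant cannot be improved, and that no inverse polynomial tolerance is possible for all balls of small linear radius.

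## 2 Preliminaries

The alphabet $\Sigma$ is fixed and has $q\ge2$ letters, among them $a$ and $b$. The length of a word $w$ is $|w|$, and $|w|_a$ counts its letters $a$. Positions start at $0$, intervals are sets of integers, and $w[i,j)$ is the factor occupying positions $i,\dots,j-1$. Symmetric difference is written $\triangle$.

An *alignment* of $x$ with $w$ is a sequence of columns, each made of two letters or of a letter and a gap, whose rows spell $x$ and $w$. A column with two different entries is an *edit*, and the *cost* is the number of edits. The edit distance $d(x,w)$ is the least cost of an alignment. It is at least the difference of the lengths, and it does not change when a common prefix or suffix is added to both words. We also have
$$d(a^m,w)=\max\bigl(|w|-|w|_a,\ m-|w|_a,\ |w|-m\bigr).\tag{1}$$

**Definition 1 (Balls and noise).** *Put $B_r(u)=\{w:d(u,w)\le r\}$, so that $B_{-1}(u)=\emptyset$. The $k$-noise of a language $L$ is $N_k(L)=\bigcup_{x\in L}B_k(x)$.*

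By [2, Lemma 1], $N_k(B_r(u))=B_{r+k}(u)$. The following facts are proved in the appendix. Item (b) is known [4].

**Lemma 1.** *Let $B=B_R(u)$ and $n=|u|$.*

*(a) For $0\le j\le R$, we have $\max\bigl(2^R,\binom{n+R}{j}\bigr)\le|B|\le(3q)^R\binom{n+R}{R}$.*

*(b) The set $B$ determines $u$ and $R$.*

*(c) If $R\ge1$ and $n\ge600qR$, then $2|B|<\binom{n-R}{2R}$ and $|B_{R-1}(u)|\le\frac{4R}{n}|B|$.*

*(d) Let $R\ge1$ and $n\ge2400qR$. If $B_S(v)$ meets $B$ and has at most $2|B|$ words, then $S<2R$ and $|B_{R-1}(u)|+|B_{S-1}(v)|\le\frac{36R}{n}|B|$.*

A *text* is a function $f:\mathbb N\to\Sigma^*$. An algorithm *identifies* $B_r(u)$ from $f$ if its output on $f(0),\dots,f(t)$ is $(u,r)$ for all large $t$. It has *polynomial update time* if each output is computed in time polynomial in the size of the data received.

## 3 Identification in the limit from corrupted noisy data

We measure a text by its distance to the one that systematic noise would produce.

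**Definition 2 (Corruption).** *The $k$-corruption of a text $f$ with respect to a ball $L$ is*
$$\frac{|f(\mathbb N)\,\triangle\,N_k(L)|}{|N_k(L)|}.$$

The $k$-noisy texts of [2] are those of corruption $0$. No distribution is involved. The missing words may belong to $L$ itself, the added words are arbitrary, and any word may be repeated infinitely often.

For $n,R\ge1$, put
$$\varepsilon(n,R)=\frac1{R+1}\Bigl(1-\frac{24000\,qR^2}{n}\Bigr),$$
and put $\varepsilon(n,R)=0$ if $nR=0$. We have not tried to optimise the numerical constant. Our main result is the following.

**Theorem 1.** *There is an algorithm with polynomial update time which, given $k$, identifies every ball $B_r(u)$ from every text whose $k$-corruption is either $0$ or less than $\varepsilon(|u|,r+k)$.*

The algorithm is not told $|u|$, $r$ or the corruption. The case of corruption $0$ is the theorem of [2].

## 4 Separation

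The learner will choose a ball nearest to its data. We therefore need to know that distinct balls are far apart as sets.

**Theorem 2.** *Let $B=B_R(u)$. Every ball $B'\ne B$, whatever its centre and radius, satisfies*
$$|B\triangle B'|\ge2\,\varepsilon(|u|,R)\,|B|.$$

This rests on an inequality that holds for all lengths and radii.

**Lemma 2.** *Let $B=B_R(u)$ and $B'=B_S(v)$ be distinct. Let $M\ge\max(R,S,1)$ be an integer and put $\beta=|B_{R-1}(u)|+|B_{S-1}(v)|$. Then*
$$|B\cap B'|\le\min(R,S)\,|B\setminus B'|+330\,qM\beta.$$
*If $u$ has no factor of length $17M$ with a period at most $2M$, then $|B\cap B'|\le80\,qM\beta$.*

The proof starts from a standard observation in string matching: two exact matches at different small shifts force a period. We then group words that differ only by repetitions of this period at one place. In a typical group, the two balls occupy distinct translates of a set of at most $\min(R,S)+1$ elements.

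*Proof.* If $u=v$, then $R\ne S$ and $|B\cap B'|\le\beta$. Assume $u\ne v$.

To avoid boundary cases, extend each word $w$ by setting $w[t]={\vdash_t}$ for $t<0$ and $w[|w|+t]={\dashv_t}$ for $t\ge0$. These markers are pairwise distinct and are not in $\Sigma$. Alignments match each marker with itself.

In an alignment of $x$ with $w$, the *site* of an edit is the number of letters of $w$ in earlier columns. The alignment is *quiet* on a set if no edit has its site there. If it has cost at most $M$ and is quiet on an interval, then there is a *shift* $\sigma$, with $|\sigma|\le M$, such that $w[t]$ is matched with the equal symbol $x[t+\sigma]$ throughout the interval.

Call an alignment *admissible* if it aligns $u$ with some word at cost at most $R$, or $v$ with some word at cost at most $S$. Undoing an edit of site $t$ in such a word gives a word of $B_{R-1}(u)\cup B_{S-1}(v)$. The original is recovered from it by one of at most $2q$ operations at position $t$. Hence:

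$(\ast)$ *For each $t$, at most $2q\beta$ words have an admissible alignment with an edit of site $t$.*

**Step 1: finding a periodic factor.** Let $p$ be the first position with $u[p]\ne v[p]$, and let $I=[p-20M,p+20M)$. If no word has admissible alignments with both $u$ and $v$ that are quiet on $I$, then $(\ast)$ gives $|B\cap B'|\le80qM\beta$ and we are done.

Otherwise there are a word $w$ and shifts $\sigma,\sigma'$ with
$$w[t]=u[t+\sigma]=v[t+\sigma']\qquad(t\in I).$$
Taking $t=p-\sigma$ shows that $\sigma\neq\sigma'$. Since $u$ and $v$ agree before $p$, both have period $\delta=|\sigma-\sigma'|\le2M$ on $H=[p-19M,p-2M)$. Every symbol of this factor is repeated, so none is a marker. This proves the second assertion of the lemma.

Let $\omega:\mathbb Z\to\Sigma$ be the sequence of period $\delta$ that agrees with $u$ on $H$. Its least period $\pi$ divides $\delta$. Let $[s,t_u)$ and $[s,t_v)$ be the maximal intervals containing $H$ on which $u$ and $v$, respectively, agree with $\omega$. They have the same left end, and $0\le s\le p-19M$.

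At least one of $t_u,t_v$ is at most $p$. So the first $t\ge p-10M$ at which $w[t]$ differs from $\omega[t+\sigma]=\omega[t+\sigma']$ lies in $I$, and equals both $t_u-\sigma$ and $t_v-\sigma'$. Thus $|t_u-t_v|=\delta$. The words $u$ and $v$ differ at $\min(t_u,t_v)$, so $\{t_u,t_v\}=\{p,p+\delta\}$. Write
$$u=u_1Uu_2,\qquad v=u_1Vv_2,\qquad U=\omega[s,t_u),\qquad V=\omega[s,t_v),$$
where $|u_1|=s$.

Put $W=I\cup[s-20M,s+20M)$. The *weight* of a word is the number of sites in $W$ at which at least one of its admissible alignments has an edit. By $(\ast)$, the total weight of all words is at most $160qM\beta$.

**Step 2: chains.** Let $h=p-7M$. On words of length at least $h+\pi$, which include those of $B\cup B'$, let $\varphi$ duplicate the factor at positions $[h,h+\pi)$. This map is injective and increases the length by $\pi$. It therefore partitions these words into maximal *chains* $z,\varphi(z),\varphi^2(z),\dots$

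A chain has at most $2M+1$ words in $B$, because its words have distinct lengths. We discard the chains that meet $B_{R-1}(u)\cup B_{S-1}(v)$. They contain at most $(2M+1)\beta$ words of $B$.

Fix a remaining chain $\Lambda$ containing a word $w\in B\cap B'$ of weight zero. Take an admissible alignment of $w$ with the centre whose periodic factor ends at $p$. It is quiet on $W$, so it splits $w$ as $w_1yw_2$, with $y$ facing $\omega[s,p)$, and:

- $|w_1|\in[s-M,s+M]$ and $|w_1y|\in[p-M,p+M]$;
- $y$ begins with $\omega[s,s+19M)$ and ends with $\omega[p-19M,p)$;
- the symbols just before and just after $y$ differ from $\omega[s-1]$ and $\omega[p]$, respectively.

For each multiple $i$ of $\pi$ with $|i|\le4M$, obtain $y_i$ from $y$ by replacing the suffix $\omega[p-19M,p)$ with $\omega[p-19M,p+i)$. Put $z_i=w_1y_iw_2$. Each $y_i$ begins with $\omega[s,s+15M)$ and ends with $\omega[p-15M,p)$. Positions $[h,h+\pi)$ of $z_i$ lie in the new suffix, so $z_{i+\pi}=\varphi(z_i)$. Thus all the $z_i$ belong to $\Lambda$. Comparing lengths, every word of $\Lambda\cap(B\cup B')$ is a $z_i$ with $|i|\le2M$.

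Let $W_1=[s-2M,s+3M)$ and $W_2=[p-5M,p+4M)$. We claim:

$(\ast\ast)$ *An admissible alignment of $u$ with $z_i$ that is quiet on $W_1\cup W_2$ aligns $u_1,U,u_2$ with $w_1,y_i,w_2$, respectively. The same holds for $v$ and $u_1,V,v_2$.*

Indeed $|i|\le2M$. Let $\sigma_1,\sigma_2$ be the shifts on $W_1,W_2$. Consider the largest $t\in[s-M-1,s+M)$ with $z_i[t]\ne z_i[t+\pi]$. By the description of $z_i$ it is $|w_1|-1$, and by the alignment it is $s-\sigma_1-1$. Likewise, the least $t\in[p-3M,p+3M]$ with $z_i[t]\ne z_i[t-\pi]$ is both $|w_1y_i|$ and $t_u-\sigma_2$. The argument for $v$ is identical, which proves $(\ast\ast)$.

**Step 3: the two balls on a chain.** For $j\in[-M,M]$ with $j\equiv p-s-|y|\pmod\pi$, define
$$D(j)=d\bigl(\omega[s,s+|y_i|+j),\,y_i\bigr).$$
This does not depend on $i$: increasing $i$ by $\pi$ appends $\omega[p,p+\pi)$ to both words. Let $e$ be the minimum of $D$, and $J$ the set where it is attained.

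Put $j_u=|U|-|y|$ and $c_u=d(u_1,w_1)+d(u_2,w_2)$, and define $j_v,c_v$ similarly. Applying $(\ast\ast)$ to $w$ gives $|j_u|,|j_v|\le M$ and
$$c_u+D(j_u)\le R,\qquad c_v+D(j_v)\le S.$$
In particular $e\le\min(R,S)$. Moreover,
$$|J|\le e+1.\tag{2}$$
For $\pi\ge2$, this holds because $J$ lies in $[-e,e]$ and in one class modulo $\pi$. For $\pi=1$, let $e_0$ count the letters of $y$ other than the letter of $\omega$. By (1), $D(j)=\max(e_0,e_0+j,-j)$, so $e=e_0$ and $J=[-e,0]$.

Now let
$$A=\{z_i:j_u-i\in J\},\qquad A'=\{z_i:j_v-i\in J\}.$$
Both sets have $|J|$ elements, and they differ because $j_u\ne j_v$. The words of $A$ are within distance $c_u+e\le R$ of $u$. So $A\subseteq B$, and since $\Lambda$ misses $B_{R-1}(u)$, we have $c_u+e=R$.

By $(\ast\ast)$, a word $z_i$ having an admissible alignment with $u$ that is quiet on $W_1\cup W_2$ then satisfies $d(U,y_i)\le e$, and so belongs to $A$. The same holds for $v$ and $A'$. Consequently the words of weight zero in $\Lambda\cap B\cap B'$ lie in $A\cap A'$. By (2), their number is at most
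$$|J|-1\le\min(R,S).\tag{3}$$

**Step 4: either $\Lambda$ meets $B\setminus B'$, or its total weight is at least $|J|$.** Choose $z=z_i\in A\setminus A'$. We may assume that $z\in B'$ and that $z$ has weight less than $|J|$. Fix an admissible alignment of $v$ with $z$. As $z\notin A'$, it has an edit with site in $W_1\cup W_2$.

Each of the subsets $[s+3M,s+7M)$ and $[p-9M,p-5M)$ of $W$ contains
$$\lfloor4M/\pi\rfloor\ge\lfloor2M/\pi\rfloor+1\ge|J|$$
disjoint intervals of length $\pi$. The alignment is therefore quiet on some $[\tau_1,\tau_1+\pi)$ in the first and on some $[\tau_2,\tau_2+\pi)$ in the second. Note that $\tau_2-\tau_1\ge3M$. These two blocks of $z$ lie in the periodic prefix and the periodic suffix of $y_i$. They are matched with blocks inside $V$, starting at positions $\hat\tau_1$ and $\hat\tau_2$ of $v$.

Write $y_i=x_1\,z[\tau_1,\tau_2)\,x_2$, where $|x_1|=\tau_1-|w_1|\le8M$ and $|x_2|\le12M$. Since $\pi$ is the least period of $\omega$, a factor of length $\pi$ determines its position in $\omega$ modulo $\pi$. Hence
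$$x_1\,\omega[\hat\tau_1,\hat\tau_2)\,x_2=\omega[s,s+|y_i|+j_0),$$
where $j_0=(\hat\tau_2-\hat\tau_1)-(\tau_2-\tau_1)$ and $j_0\equiv p-s-|y|\pmod\pi$. The portion of the alignment that aligns $\omega[\hat\tau_1,\hat\tau_2)$ with $z[\tau_1,\tau_2)$ costs at most $M$, so $|j_0|\le M$. It also costs at least $D(j_0)\ge e$.

For $j\in J$, let $i'=i+j_0-j$. Then $|i'-i|\le2M$ and $|i'|\le4M$. The word $y_{i'}$ begins with $x_1$ and ends with $x_2$, and these do not overlap because $\tau_2-\tau_1\ge3M$. Write $y_{i'}=x_1y'x_2$. Then
$$d\bigl(\omega[\hat\tau_1,\hat\tau_2),y'\bigr)=D(j)=e.$$
Replacing the above portion by an optimal alignment with $y'$ gives an admissible alignment of $v$ with $z_{i'}$. The edit with site in $W_1\cup W_2$ lies outside the replaced portion. Its site moves by at most $2M$ and so stays in $W$. We have found $|J|$ distinct words of positive weight in $\Lambda$, as required.

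**Step 5: summing.** By (3), the remaining chains that meet $B\setminus B'$ contain at most $\min(R,S)|B\setminus B'|$ words of weight zero of $B\cap B'$. By (3) and Step 4, the other remaining chains contain at most $160qM\beta$ of them. There are at most $160qM\beta$ words of positive weight, and at most $(2M+1)\beta$ words of $B$ were discarded. Adding these four bounds proves the lemma. ∎

*Proof (of Theo. 2).* Let $n=|u|$. We may assume that $n,R\ge1$ and $\eta=24000qR^2/n<1$. If $B'$ misses $B$ or has more than $2|B|$ words, then $|B\triangle B'|\ge|B|$, which suffices.

Otherwise Lemma 1(d) applies. We can take $M=2R$ in Lemma 2, and $330qM\beta\le\eta|B|$. Put $X=|B\setminus B'|$ and $X'=|B'\setminus B|$. Lemma 2, used in both directions, gives
$$|B|-X\le R\min(X,X')+\eta|B|.$$
Therefore
$$(1-\eta)|B|\le X+X'+(R-1)\min(X,X')\le\frac{R+1}{2}(X+X').\qquad∎$$

We can now describe the learner.

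*Proof (of Theo. 1).* Let $T$ be the set of words received so far. A *candidate* is a pair $(v,S)$ such that $S\ge k$, the ball $B_S(v)$ meets $T$, and $|B_S(v)|\le2|T|$. The algorithm chooses a candidate minimising $|T\triangle B_S(v)|$ and returns $(v,S-k)$. If there is no candidate, it returns any fixed pair.

Let $B=B_{r+k}(u)$ and $\varepsilon=\varepsilon(|u|,r+k)$. The set $f(\mathbb N)$ is finite, so eventually $T=f(\mathbb N)$. The corruption is less than $1/2$, hence $(u,r+k)$ is then a candidate. If $T=B$, it is the only minimiser by Lemma 1(b). Otherwise $|T\triangle B|<\varepsilon|B|$, and Theo. 2 gives, for every other ball $B'$,
$$|T\triangle B'|\ge|B\triangle B'|-|T\triangle B|>\varepsilon|B|.$$
In both cases the output is $(u,r)$ from then on.

It remains to list the candidates. By Lemma 1(a), a candidate has $S\le\log_2(2|T|)$. If $x\in T\cap B_S(v)$, then $v\in B_S(x)$ and
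$$|B_S(x)|\le(3q)^S\binom{|v|+2S}{S}\le(12q)^S\binom{|v|+S}{S}\le(2|T|)^{1+\log_2(12q)}.$$
Here we used that the ratio of the two binomial coefficients is at most $\binom{2S}{S}\le4^S$.

For every $x\in T$ and every such $S$, generate $B_S(x)$ by breadth-first search, and give up if this bound is exceeded. For every $v$ obtained, generate $B_S(v)$, and give up beyond $2|T|$ words. This finds all the candidates and their balls in polynomial time. ∎

When there are only omissions, most centres need far less data. For fixed radii, a related fact about insertions and deletions is in [11].

**Corollary 1.** *Let $n\ge1$, $R=r+k\ge1$ and $M=2R+\lceil\log_2n\rceil$. For all but a proportion $n^{-13}$ of the words $u\in\Sigma^n$, the following holds. If $T\subseteq B_R(u)$ and*
$$|T|>\frac{2880\,qRM}{n}\,|B_R(u)|,$$
*then $B_R(u)$ is the unique ball of least cardinality containing $T$. Hence $B_r(u)$ can be identified from any text listing $T$.*

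*Proof.* The proportion of words having a factor of length $17M$ with a period at most $2M$ is at most $2Mn\,2^{-15M}\le n^{-13}$. Let $u$ have no such factor. The existence of $T$ implies $n\ge2400qR$. Another ball containing $T$, and no larger than $B_R(u)$, would give $|T|\le80qM\cdot\frac{36R}{n}|B_R(u)|$ by Lemmas 1(d) and 2, a contradiction. The learner computes a smallest ball containing its data, which is a finite search by Lemma 1(a), and subtracts $k$ from its radius when possible. ∎

The proportion required in Corollary 1 tends to $0$ when $R=o(\sqrt n)$.

## 5 Confusion between balls

If one text is acceptable for two different targets, no algorithm identifies both. We give two such situations, using omissions only. The first shows that the factor $1/(R+1)$ in Theo. 1 is optimal.

**Theorem 3.** *Let $R=r+k\ge1$ and $n\ge2R^2$. A text listing $T=B_R(a^n)\cap B_R(a^{n+1})$ has $k$-corruption at most*
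$$\frac1{R+1}\Bigl(1+\frac{4R^2}{n}\Bigr)$$
*with respect to both $B_r(a^n)$ and $B_r(a^{n+1})$. If $k\ge1$, it contains every word of both targets.*

*Proof.* By (1), a word with $i$ letters $a$ and $j$ other letters is in $B_R(a^m)$ exactly when $j\le R$, $i\ge m-R$ and $i+j\le m+R$. There are $\binom{i+j}{j}(q-1)^j$ words with given $i$ and $j$.

The words of $B_R(a^n)\setminus T$ are those of the ball with $i=n-R$. For each $j\le R$, the $R+1$ values $i\in[n-R,n]$ are allowed, and the first has the fewest words. So the missing proportion is at most $1/(R+1)$.

The words of $B_R(a^{n+1})\setminus T$ are those of the ball with length $n+1+R$. For each $j\le R$, the $R+1$ lengths $l\in[n+1,n+1+R]$ are allowed, and
$$\binom{n+1+R}{j}\Big/\binom{l}{j}\le\Bigl(1+\frac{2R}{n}\Bigr)^R\le1+\frac{4R^2}{n}.$$
This gives the second bound. The last assertion follows from $d(a^n,a^{n+1})=1$. ∎

Thus a majority of the noisy words is insufficient as soon as $R\ge2$, even if all the pure words are present. The second situation shows that a restriction on the radius is necessary in Theo. 1.

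**Theorem 4.** *For every $\rho>0$ there is $c>0$ with the following property. For arbitrarily large $R$, there are balls $B=B_R(u)$ and $B'=B_{R-1}(v)$ with $R\le\rho|u|\le\rho|v|$ and*
$$|B\cap B'|\ge\bigl(1-\exp(-c|u|)\bigr)\,|B\cup B'|.$$
*In particular, when $R>k$, one text has $k$-corruption at most $\exp(-c|u|)$ with respect to both $B_{R-k}(u)$ and $B_{R-1-k}(v)$.*

Fix an odd integer $\ell\ge3$ with $\sqrt\ell>9q(1+1/\rho)$. The centres will be consecutive powers of $P=a^{\ell-1}b$. Put $N=4\ell$ and
$$g(w)=\min_{m\ge0}\bigl(m+d(P^m,w)\bigr),\qquad G_K=\{w:g(w)\le K\}=\bigcup_{m\le K}B_{K-m}(P^m).$$
An exponent $m$ attaining the minimum is *optimal* for $w$. We have $|w|/\ell\le g(w)\le|w|$, and appending a letter changes $g$ by at most one. Also
$$g(y)+g(z)-\ell\le g(yz)\le g(y)+g(z).\tag{4}$$
For the left inequality, cut an optimal alignment between $y$ and $z$, and remove the copy of $P$ that is cut, if there is one.

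**Lemma 3.** *If $y$ ends with $P^N$ and $z$ begins with $P^N$, then $g(yz)=g(y)+g(z)$.*

*Proof.* Take an optimal exponent $m$ and an optimal alignment of $P^m$ with $yz$. We claim that in any factor $P^N$ of $yz$, some copy of $P$ is matched contiguously and without edits.

Otherwise this factor is aligned, at a cost $\kappa\ge N$, with a factor $F$ of $P^m$, and $|F|\ge N\ell-\kappa$. Replace $F$ by $P^N$, and shorten the parts of $P^m$ on either side to whole powers of $P$. The exponent increases by at most $\kappa/\ell$, while the cost decreases by at least $\kappa-2\ell>\kappa/\ell$. This contradicts optimality.

A copy matched in this way faces one of the $m$ copies in $P^m$, since $b$ occurs only at the end of $P$. Cut the alignment at such a copy in the suffix $P^N$ of $y$, and at one in the prefix $P^N$ of $z$. We obtain $y=y'P^i$ and $z=P^jz'$ with
$$g(yz)\ge g(y')+g(P^{i+j})+g(z')=g(y')+i+j+g(z')\ge g(y)+g(z).$$
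The reverse inequality is in (4). ∎

**Lemma 4.** *Let $X$ be a language closed under taking factors and containing $\{ab,bb\}^*$. Then $|X\cap G_K|^{1/K}$ has a finite limit $\lambda_X>1$. The series $\sum_{w\in X}x^{g(w)}$ converges for $0<x<1/\lambda_X$ and diverges at $x=1/\lambda_X$.*

*Proof.* Let $n_K=|X\cap G_K|$. Cut a word of $X\cap G_{K+K'}$ after its first prefix of value $K$, or at its end if there is none. By (4), $n_{K+K'}\le n_Kn_{K'+\ell}$. So $K\mapsto n_{K+\ell}$ is submultiplicative. By Fekete's lemma, the limit exists and $n_{K+\ell}\ge\lambda_X^K$ for all $K$. Since $g(w)\le|w|$, we have $\lambda_X\ge\sqrt2$. Finally, $\sum_{w\in X}x^{g(w)}=(1-x)\sum_Kn_Kx^K$ for $0<x<1$. ∎

We now cut words into independent pieces. This is the classical renewal method, used for instance by Kesten for self-avoiding walks [12].

*Proof (of Theo. 4).* Let $\mu=aP^{2N}$. It ends with $b$ and contains $a^\ell$ only as a prefix, so two occurrences of $\mu$ cannot overlap. Let $Y$ be the language of words without the factor $\mu$. The words outside $Y$ correspond bijectively to the sequences $y_0,\dots,y_{t+1}\in Y$, with $t\ge0$, through
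$$w=y_0\mu y_1\cdots\mu y_{t+1}=(y_0aP^N)\,\hat y_1\cdots\hat y_t\,(P^Ny_{t+1}),\qquad\hat y=P^NyaP^N.$$
By Lemma 3, $g(w)$ is the sum of the values of these $t+2$ pieces. The value of a piece differs from that of its $y_i$ by a bounded amount, and $g(\hat y)\ge1$.

By Lemma 4, the power series $\sum_{y\in Y}x^{g(\hat y)}$ increases continuously from $0$ to infinity on $[0,1/\lambda_Y)$. Fix the point $x$ where it equals $1$. Then $\Pr(y)=x^{g(\hat y)}$ is a distribution on $Y$, under which $g(\hat y)$ has a finite exponential moment.

Give each word $w$ the *mass* $x^{g(w)}$. For each $t$, the words with $t$ inner pieces have the same total mass $Z$, with $0<Z<\infty$. After division by $Z$, their pieces are independent, the inner pieces have law $\Pr$, and the values of the two outer pieces have finite exponential moments. The total mass of $\Sigma^*$ is infinite, so Lemma 4 gives
$$|G_K|\ge x^{-K}\exp(-o(K)).\tag{5}$$

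Consider $y_*=a^{(\ell-1)/2}$, for which $\hat y_*=P^Na^{(\ell+1)/2}P^N$. This word is at distance $(\ell+1)/2$ from $P^{2N}$ and $(\ell-1)/2$ from $P^{2N+1}$. Comparing lengths shows that no other exponent does better. So *both $2N$ and $2N+1$ are optimal for $\hat y_*$*, and $2N$ is the least optimal exponent. Let $\nu=\Pr(y_*)>0$. Let $\bar g$ be the mean of $g(\hat y)$, and $\bar m$ the mean of the least optimal exponent of $\hat y$.

Fix a small $\zeta>0$. Call a word $w\in G_K\setminus Y$, with $t$ inner pieces, *typical* if:

1. $g(w)\ge(1-\zeta)K$;
2. its outer pieces have total value at most $\zeta K$;
3. the total value of its inner pieces, the sum of their least optimal exponents, and the number $t_*$ of them equal to $\hat y_*$ are within $\zeta K$ of $t\bar g$, $t\bar m$ and $t\nu$, respectively.

We count the other words of $G_K$. Those in $Y$ number at most $x^{-K}\exp(-\Omega(K))$, since $\lambda_Y<1/x$. The rest have $t\le K$ and total mass at most $(K+1)Z$. So at most $(K+1)Zx^{-(1-\zeta)K}$ of them fail condition 1. By Chernoff's bound, applied uniformly in $t\le K$, those failing condition 2 or 3 have total mass $\exp(-\Omega(K))$, and each has mass at least $x^K$. By (5), all but a proportion $\exp(-\Omega(K))$ of $G_K$ is therefore typical.

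For a typical word $w$, we have $|t\bar g-K|\le3\zeta K$. Let $m_0$ be the sum of the least optimal exponents of all its pieces. Then
$$m_0=\bar mK/\bar g+O(\zeta K),\qquad t_*=\nu K/\bar g+O(\zeta K),$$
with constants independent of $\zeta$, $K$ and $w$. Choosing between the two exponents in each piece $\hat y_*$, and concatenating optimal alignments, we get
$$w\in B_{K-m'}(P^{m'})\qquad\text{for every }m'\in[m_0,m_0+t_*].$$

Put $m=\lfloor(\bar m+\nu/2)K/\bar g\rfloor$. For $\zeta$ small enough and $K$ large, both $m$ and $m+1$ lie in this interval for every typical word. With $R=K-m$, the balls $B=B_R(P^m)$ and $B'=B_{R-1}(P^{m+1})$ are thus subsets of $G_K$ that contain all its typical words. The concatenated alignments have an edit in each piece $\hat y_*$, so $R\ge t_*$, which tends to infinity. As $n=|P^m|\le\ell K$, the intersection has the announced size.

Finally, let $h=\lfloor K/2\rfloor$. For large $K$, Lemma 1(a) gives
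$$\ell^h\le|B_h(P^h)|\le|G_K|\le2|B_K(P^m)|\le2\Bigl(\frac{9q(n+K)}{K}\Bigr)^K.$$
Hence $\liminf\,(n+K)/K\ge\sqrt\ell/(9q)>1+1/\rho$, and $R\le K\le\rho n$ for large $K$. ∎

## 6 Conclusion

Balls remain identifiable, with polynomial update time, when systematic noise is presented incompletely and mixed with arbitrary words. For $R=o(\sqrt n)$, the worst-case tolerance is asymptotically $1/(R+1)$, whether the adversary only omits words or may also add some. This answers the question about majorities raised in [2]: in the worst case a proportion of about $R/(R+1)$ of the noisy words is needed, while for almost all centres a vanishing proportion is enough.

Our results do not determine the tolerance for radii between the order $\sqrt n$, where Theo. 2 stops giving information, and the order $n$, where Theo. 4 applies. Also, the learner is polynomial in the size of its data, but a noisy ball has exponentially many words in $R$. A learner with the same tolerance that inspects only a random sample, in time polynomial in $n$ and $R$, remains to be found.

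## Appendix

The proof of Lemma 1 uses two classical results.

- A word of length $n$ is a subsequence of exactly $\sum_{i=0}^R\binom{n+R}{i}(q-1)^i$ words of length $n+R$ [13].
- Among the subsets of $\{0,1\}^m$ of a given size, the number of points within Hamming distance one of the subset is minimised by an initial segment of the simplicial order. This order lists points by nondecreasing number of ones [14].

We also use $(m/j)^j\le\binom mj\le(3m/j)^j$ for $1\le j\le m$.

*Proof (of Lemma 1).* (a) The longest words of $B$ are the words of length $n+R$ having $u$ as a subsequence. Counting them gives the lower bounds. An alignment of cost $t$ is determined by a nondecreasing sequence of $t$ positions in $[0,n]$ and one of $2q$ operations for each. Hence
$$|B|\le\sum_{t\le R}(2q)^t\binom{n+t}{t}\le(3q)^R\binom{n+R}{R}.$$

(b) The set $B$ determines its greatest length $n+R$. For this fixed length, the number of longest words is strictly increasing in $R$, so $R$ and $n$ are determined. Suppose that $v\ne u$ has length $n$ and first differs from $u$ at position $p$. Insert $R$ copies of $u[p]$ into $u$ at that position. The resulting word is in $B_R(u)$. A greedy embedding of $v$ into it skips at least $R+1$ letters and fails, so it is not in $B_R(v)$.

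(c) By (a) and $n\ge600qR$,
$$2|B|\le\Bigl(\frac{36qn}{R}\Bigr)^R<\Bigl(\frac{n}{4R}\Bigr)^{2R}\le\binom{n-R}{2R}.$$

Next, let $m\ge n-R$. An initial segment of $\{0,1\}^m$ of size at most $\binom m{2R}$ consists of points with at most $2R$ ones. Each has at least $m-2R$ neighbours with an additional one, and each such neighbour arises at most $2R+1$ times. By Harper's theorem, passing to the Hamming neighbourhood therefore multiplies the size of any set of at most $\binom m{2R}$ points by at least
$$\frac{m-2R}{2R+1}\ge\frac n{4R}.$$

Apply this to the intersection of $B_{R-1}(u)$ with each cube $\Sigma_1\times\dots\times\Sigma_m$, where every $\Sigma_i$ is a pair of letters. The neighbourhood of this intersection within the cube lies in $B$. Every word of length $m$ belongs to exactly $(q-1)^m$ cubes, so summing over the cubes gives
$$|B\cap\Sigma^m|\ge\frac n{4R}\,|B_{R-1}(u)\cap\Sigma^m|.$$
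Now sum over $m\ge n-R$.

(d) Since the balls meet, $|v|+S\ge n-R$. If $S\ge2R$, then (a) and (c) give $|B_S(v)|\ge\binom{n-R}{2R}>2|B|$, contrary to the hypothesis. So $S<2R$ and $|v|\ge n/2\ge600qS$. By (c), or trivially if $S=0$,
$$|B_{S-1}(v)|\le\frac{4S}{|v|}\,|B_S(v)|\le\frac{32R}{n}\,|B|.$$
Adding the bound of (c) for $B_{R-1}(u)$ completes the proof. ∎
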